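# SHARP LIMITS FOR REPLACING REPLICATION BY UNTRUSTED HINTS IN HARD-BUDGET EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator has $M+t$ labels to certify the mean of a fixed binary grid of $M$ tasks and their repeated runs. If every task must be observed, the optimal expected width on the worst pure cohort has order $\sqrt H/M$, where $H=M/(t+1)$. We study how far this law improves when the model provider first sends one of $Q$ messages. The correct message is a function of the task means, and coverage $1-\alpha$ must hold even if the message is false. All rates are up to an additive $1/M$. On pure cohorts, fewer than $1/\alpha$ messages leave the law unchanged, while $\lceil1/\alpha\rceil$ messages give width $O(1/M)$ without replication. Allowing task omission lowers this threshold by exactly one. With at most $v$ mixed tasks, $\log H\le v\le\sqrt H$, the optimal task-covering width descends a staircase of orders $\sqrt H/M$, $\sqrt{v\log H}/M$, $\sqrt{v\log\log H}/M$, and so on. Each step multiplies $Q$ by about $1/\alpha$. We locate the steps exactly for irrational $\alpha$ and within explicit ranges otherwise. In this regime, width $O(\sqrt v/M)$ takes $\Theta(\log^*H)$ bits. The lower bounds allow adaptive sampling and arbitrary interval rules.

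## 1 INTRODUCTION

One run per task recovers a benchmark score exactly when the runs within each task agree. Anonymous (2026) showed that certifying this accuracy requires replication, and obtained the optimal widths $[M(t+1)]^{-1/2}$ with task coverage and $[M(t+\sqrt M)]^{-1/2}$ with omission. Those laws concern the worst pure cohort and an evaluator who receives no outside information.

A provider who submits a model has often run it already. Suppose the cohort is pure and the provider announces the number of positive tasks modulo 20. The evaluator draws one random run per task and checks the announcement. A truthful provider passes with certainty. If many tasks were mixed, the observed residue would be nearly uniform, and any announcement would pass only about 5% of the time. The check therefore tests reproducibility without repeating a task or trusting the provider.

Our question is: *how many untrusted messages does it take to improve the replication laws, and how large is the improvement?*

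The residue check is fragile, since one mixed task can make a truthful provider fail. A tolerant check fails rarely, but a failure forces a wide interval. Protecting against that failure takes a second, coarser check, which can also fail. Our main result shows that this regress is unavoidable for task-covering policies, whatever function of the task means the message encodes.

We prove three results:

- **Pure cohorts.** Width drops to $O(1/M)$ at exactly $\lceil1/\alpha\rceil$ messages, or one fewer with omission (Theorem 1).
- **Near-pure cohorts.** Under task coverage, each further factor of about $1/\alpha$ in $Q$ applies one more logarithm to the excess squared width. Removing the excess takes a log-star number of bits (Theorem 2 and Corollary 3).
- **Unknown impurity.** Under task coverage, removing the excess on all cohorts at once takes $(1+o(1))\log_2\log H$ bits (Theorem 4).

## 2 RELATED WORK

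**Hard-budget certification.** Anonymous (2026) proves the two laws above for fixed $L\ge3$ runs per task and $\alpha\le1/12$, and leaves pointwise and near-pure rates open. The task-covering law also appears in Cheng et al. (2026). We take from the former the model, the disagreement audit, the late-event reduction, and the observation that one label cannot distinguish a mixed task from a random pure one.

**Intervals from one observation.** A prior guess permits a valid finite interval from a single observation of unknown scale (Abbott & Rosenblatt, 1962; Edelman, 1990). See Portnoy (2017) and Gerard (2026) for later developments. Our coverage proofs use the same unimodality principle. Here the guess is limited to $Q$ values and must serve every cohort in a class.

**Untrusted proofs.** A single unverified message is the resource in non-interactive proofs of proximity (Gur & Rothblum, 2018), where a union bound over messages is a standard lower-bound tool. Couteau et al. (2026) study interactive proofs for model evaluation. A union bound yields only the first step of our staircase.

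**Restrictions of the cube.** The later steps require an event to retain some probability after most coordinates are fixed. The "it ain't over till it's over" theorems of Mossel et al. (2010) and Eldan et al. (2022) prove such statements for random restrictions of low-influence functions. An interval rule need not have low influences, so we choose the restriction greedily. The entropy inequality we use is the one behind the proof of Chang's inequality by Impagliazzo et al. (2014).

## 3 FIXED-COHORT MEASUREMENT WITH A HINT

A cohort is a table $Y\in\{0,1\}^{M\times L}$ with $L\ge2$. Write
$$p_i=\frac1L\sum_rY_{ir},\qquad \Theta=\sum_ip_i,\qquad V=\sum_ip_i(1-p_i).$$
Task $i$ is *mixed* if $0<p_i<1$. Let $\mathcal P_v$ contain the cohorts with at most $v$ mixed tasks. The cohorts in $\mathcal P_0$ are *pure*.

A *procedure* reveals at most $M+t$ labels, where $0\le t\le M$, and returns an interval $I$ for $\Theta$. It may randomize and adapt. It is *honest* if $\mathbb P(\Theta\in I)\ge1-\alpha$ on every cohort, where $0<\alpha<1$. It is *task-covering* if it always reveals a label in every task.

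All results also hold in the source model, with paths of cost at most $K$ and budget $(M+t)K$. Our designs complete at most $M+t$ paths. For the lower bounds, take all event times in $\{K,K+1\}$, so that each label costs $K$ and shorter prefixes reveal nothing.

**What a hint means.** A *$Q$-message scheme* consists of $Q$ honest procedures and a map from $(p_1,\dots,p_M)$ to a correct message in $[Q]$. The evaluator receives a message and then runs the corresponding procedure with fresh randomness. Coverage thus holds for every message. Width is assessed under the correct one.

**Width.** Put $W=1+|I|$, so the interval for the grid mean has width $(W-1)/M$. Define
$$w_Q(v)=\inf_{\text{task-covering schemes}}\ \max_{\mathcal C\in\mathcal P_v}\mathbb E W,$$
and define $w_Q^{\rm om}(v)$ in the same way without task coverage. Finally, set
$$H=\frac M{t+1},\qquad H'=\frac M{t+\sqrt M}.$$
The two source laws read $w_1(0)\asymp\sqrt H$ and $w_1^{\rm om}(0)\asymp\sqrt{H'}$. None of our constants depends on $M$, $L$, $t$ or $v$.

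## 4 SHARP CERTIFICATION LAWS WITH HINTS

**Theorem 1 (Exact message thresholds).** *With constants depending only on $\alpha$,*
$$w_Q(0)\asymp\begin{cases}\sqrt H,&Q<1/\alpha,\\ 1,&Q\ge1/\alpha,\end{cases}\qquad
w_Q^{\rm om}(0)\asymp\begin{cases}\sqrt{H'},&Q<1/\alpha-1,\\ 1,&Q\ge1/\alpha-1.\end{cases}$$
*Both constant bounds are attained with at most $M$ labels and $W\le2\lceil1/\alpha\rceil+5$.*

At 95% confidence under task coverage, 19 messages do not change the order, while 20 achieve the order of full replication. For fixed $L\ge3$ and $\alpha<1/4$, mean width of order $1/M$ cannot be improved, by Equation (65) of Anonymous (2026).

The theorem also shows how far the laws without hints extend. Taking $Q=1$, the task-covering law holds for all $\alpha<1$, and the omission law holds exactly for $\alpha<1/2$. Appendix B.2 bounds the fraction of pure cohorts on which one task-covering procedure can beat the law.

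**How much impurity can a hint absorb?** Let $\ell(y)=\max\{1,\log y\}$. For an integer $1\le v\le H$, define the nonincreasing sequence
$$\Lambda_0=H/v,\qquad \Lambda_1=\min\{v,\ell(\Lambda_0)\},\qquad \Lambda_{k+1}=\ell(\Lambda_k)\quad(k\ge1).$$
Set $a_0=b_0=1$, $a_{k+1}=\lceil a_k/\alpha\rceil$ and $b_{k+1}=\lfloor b_k/\alpha\rfloor+1$.

**Theorem 2 (Iterated-logarithm staircase).** *For each $k\ge0$ there are $c,C>0$, depending only on $\alpha$ and $k$, such that for $1\le v\le H$ the optimal task-covering width satisfies*
$$Q<a_{k+1}\ \Longrightarrow\ w_Q(v)\ge c\sqrt{v\Lambda_k},\qquad
Q\ge b_k\ \Longrightarrow\ w_Q(v)\le C\sqrt{v\Lambda_k}.$$

For irrational $\alpha$ we have $a_k=b_k$, so the order is determined for every fixed $Q$. For rational $\alpha$, the values $a_k\le Q<b_k$ lie between two consecutive steps.

*Table 1: Optimal task-covering width for the grid mean at $\alpha=0.05$, when $\log H\le v\le\sqrt H$ and $H$ is large.*

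| Messages $Q$ | Order of width |
|---|---|
| 1 to 19 | $\sqrt H/M$ |
| 21 to 399 | $\sqrt{v\log H}/M$ |
| 421 to 7999 | $\sqrt{v\log\log H}/M$ |
| 8421 to 159999 | $\sqrt{v\log\log\log H}/M$ |

Let $\log^*y$ be the number of applications of $\ell$ needed to reach 1.

**Corollary 3 (Log-star hint length).** *Fix $\alpha$ and $\eta\in(0,1)$. Let $1\le v\le H$ and $s=\log^*\min\{v,H/v\}\to\infty$. If $Q\ge\alpha^{-(1+\eta)s}$, then $w_Q(v)=O(\sqrt v)$. If $Q\le\alpha^{-(1-\eta)s}$, then $w_Q(v)/\sqrt v\to\infty$.*

These schemes are built for a specified $v$. Let $v(\mathcal C)$ denote the actual number of mixed tasks.

**Theorem 4 (Unknown impurity).** *For large $H$, a task-covering scheme with*
$$\log_2Q\le\log_2\log H+O_\alpha(\log^*H)$$
*satisfies $\mathbb EW\le A\sqrt{1+v(\mathcal C)}$ on every cohort, with $A=A(\alpha)$. Conversely, for any fixed $A$ and large $H$, every task-covering scheme with this property has $Q\ge c_{\alpha,A}\log H$.*

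**Proof mechanism.** If $n$ tasks are mixed and the audits miss them, honesty permits an interval much shorter than $\sqrt n$ with probability at most about $\alpha$. We make these tasks pure one at a time. On reaching a smaller scale $n'$, all but about an $\alpha$ fraction of the messages still give a wide interval with constant probability. An entropy potential keeps that probability above $e^{-O(n'/v)}$ until only $v$ mixed tasks remain. For $n'$ a small multiple of $v\log(n/v)$, this is enough to spoil their expected width. We repeat the argument on the remaining messages.

## 5 BUDGET-FEASIBLE DESIGNS

Draw one uniform label per task, independently, and let $X$ be their sum. Then $Z=X-\Theta$ has mean zero and variance $V$.

**Audit interval.** Draw a second, distinct uniform label in a uniform set of $t$ tasks, and let $D$ count the disagreements. For $0<\gamma<1$, we use this simplified form of the source paper's certificate:
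$$I_\gamma=X\pm\frac4\gamma\sqrt{H(D+1)}.\tag{1}$$

**Residue rule.** On a pure cohort, the correct message is $\Theta\bmod Q$. If $X$ has the announced residue, return $X\pm(Q+2)$. Otherwise return $[0,M]$.

**Nested-cell rule.** For $0<\beta<1$, define $N_0=1$ and $N_{j+1}=\lceil N_j/\beta\rceil$. Then
$$\beta^{-j}\le N_j\le\beta^{-j}/(1-\beta).\tag{2}$$
Take $\beta<\alpha$ and $k\ge1$. Put $\gamma=(\alpha-\beta)/10$, $\kappa=\log\frac2{\beta(1-\beta)}$ and $P_0=1$. For $j=1,\dots,k$, define
$$d_j=\sqrt{v(\Lambda_{k+1-j}+3\kappa j^2)},\qquad P_j=N_jg_j,\qquad R_j=P_j/\gamma,$$
where $g_j$ is the least multiple of $P_{j-1}$ that is at least $d_j/\gamma$.

The level-$j$ *cells* are $[ag_j,(a+1)g_j)$ and the level-$j$ *blocks* are $[aP_j,(a+1)P_j)$, for $a\in\mathbb Z$. Treat $\mathbb R$ as one level-$(k+1)$ cell in which all $N_k$ messages are active.

Assign active messages downward. A level-$(j+1)$ cell has $N_j$ active messages, which we order cyclically. It is a union of level-$j$ blocks, each with $N_j$ cells. In the $a$th cell of each block, activate the $N_{j-1}$ consecutive messages starting from the $a$th. A message is then active in at most $N_{j-1}$ cells of any level-$j$ block, and every level-1 cell has exactly one active message.

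The correct message is the one active in the level-1 cell containing $\Theta$. Given a message, let $S_j$ be the set of integers within distance $d_j$ of a level-$j$ cell where it is active. The margins $d_j$ increase, so $S_1\subseteq\dots\subseteq S_k$. Return $X\pm R_j$ for the least $j$ with $X\in S_j$. If there is none, return $I_\gamma$. For $k=0$, use $I_\alpha$.

**Proposition 5.** *For $0<\beta<\alpha$, $k\ge0$ and $1\le v\le H$, this is an $N_k$-message task-covering scheme with $\mathbb EW\le C_{\alpha,\beta}\sqrt{v\Lambda_k}$ on $\mathcal P_v$. The constant does not depend on $k$.*

## 6 CONCLUSION

On pure cohorts, a constant number of untrusted messages replaces replication, and that number is known exactly. Under task coverage and growing impurity $v=o(H)$, no constant number attains width $O(\sqrt v/M)$. The remaining cost is an iterated logarithm.

These are rate results, and we have not optimized constants. Three cases of the staircase remain open: policies that omit tasks, the boundary ranges $a_k\le Q<b_k$, and hints that depend on the positions of positive runs within a task. The last restriction is vacuous on pure cohorts.

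## REFERENCES

J. H. Abbott and J. I. Rosenblatt. Two stage estimation with one observation on the first stage. *Ann. Inst. Statist. Math.*, 14, 1962.

Anonymous. Sharp limits for honest uncertainty in hard-budget repeated evaluation. Submitted to ICLR 2027, 2026.

Y. Cheng et al. Cost-efficient LLM evaluation: A framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140, 2026.

G. Couteau, N. Melissaris, and T. Paris. Interactive proofs of proximity for model evaluation. arXiv:2609.32007, 2026.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.

D. Edelman. A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *Amer. Statist.*, 44, 1990.

R. Eldan, A. Wigderson, and P. Wu. An optimal "it ain't over till it's over" theorem. arXiv:2208.03450, 2022.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

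D. Gerard. Constructing and extending $n=1$ Bayesian confidence intervals for location parameters in location-scale families. arXiv:2607.25007, 2026.

T. Gur and R. D. Rothblum. Non-interactive proofs of proximity. *Comput. Complexity*, 27, 2018.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28, 2014.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171, 2010.

S. Portnoy. Some theorems on optimality of a single observation confidence interval for the mean of a normal distribution. arXiv:1702.05545, 2017.

# APPENDIX

## A UPPER-BOUND PROOFS

We use the following fact (Darroch, 1964). A sum of independent Bernoulli variables has a unimodal mass function, with a mode within distance one of its mean. Let $y_0$ be such a mode of $X$.

### A.1 The audit interval

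Task $i$ has disagreement probability $\frac{2L}{L-1}p_i(1-p_i)$. For $t\ge1$, it follows that $\xi=\mathbb ED$ lies in $[V/H,4V/H]$. The summands of $D$ are indicators with nonpositive covariances, so $\operatorname{Var}D\le\xi$. If $\xi\ge8/\gamma$, Chebyshev's inequality gives $\mathbb P(D<\xi/2)\le\gamma/2$. For any $\xi$, therefore,
$$V\le8H(D+1)/\gamma$$
with probability at least $1-\gamma/2$. For $t=0$ this bound always holds.

Also $|Z|\le\sqrt{2V/\gamma}$ with probability at least $1-\gamma/2$. Hence $I_\gamma$ has miscoverage at most $\gamma$, and
$$\mathbb E|I_\gamma|^2\le64\gamma^{-2}(H+4V)\le64\gamma^{-2}(H+v(\mathcal C)).\tag{3}$$
This proves $w_1(0)=O(\sqrt H)$ and Proposition 5 for $k=0$.

It also gives $w_1^{\rm om}(0)=O(\sqrt{H'})$ when $t\ge\sqrt M$ or $M<16$. Otherwise follow the source construction. Omit $z=\lfloor\sqrt M\rfloor$ uniform tasks, apply (1) at level $\alpha/2$ with $z$ audits to the rest, and rescale by $M/(M-z)$. The rescaled true subtotal is unbiased for $\Theta$ with variance at most $z$. Adding $\sqrt{2z/\alpha}$ to the radius gives an honest interval, of length $O(M^{1/4})$ on pure cohorts.

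### A.2 The residue rule

A miss requires $X=y$, where $y$ has the announced residue and $|y-\Theta|>Q+2$. Associate with $y$ the $Q$ consecutive integers starting at $y$ and running toward $\Theta$. These sets are disjoint. Their points are more than 3 from $\Theta$ and, by unimodality, each has mass at least $\mathbb P(X=y)$. Thus, for every cohort and message,
$$\mathbb P(\Theta\notin I)\le Q^{-1}\mathbb P(|Z|>3).\tag{4}$$
Taking $Q=\lceil1/\alpha\rceil$ gives honesty. On a pure cohort with the correct message, $W=2Q+5$.

With omission, take $Q=\lceil1/\alpha\rceil-1$ and assume $M\ge2$, since $M=1$ is trivial. With probability $1-\alpha$, run the residue rule. Otherwise read two distinct uniform labels in each of $\lfloor M/2\rfloor$ uniform tasks. Return $\{0\}$ if all pairs agree and $[0,M]$ if not. This branch serves only to locate the threshold and is not meant for use.

By Maclaurin's inequality, all pairs agree with probability at most $(1-2V/M)^{\lfloor M/2\rfloor}\le e^{-2V/3}$. Since $(1-\alpha)/Q\le\alpha$, the total miscoverage is at most
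$$\alpha e^{-2V/3}+\alpha\,\mathbb P(|Z|>3).$$
It remains to show $\mathbb P(|Z|\le3)\ge e^{-2V/3}$. For $V\le9/2$, this follows from $1-V/9\ge e^{-2V/9}$. For $V\ge9/2$, Chebyshev's inequality places mass $3/4$ on at most $4\sqrt V+1$ integers, so
$$\mathbb P(X=y_0)\ge\frac3{4(4\sqrt V+1)}\ge e^{-2V/3}.$$
The last inequality holds at $V=9/2$, and the ratio of its sides increases thereafter. This completes the upper bounds in Theorem 1. ∎

### A.3 Proof of Proposition 5

**Coverage.** Fix any cohort and message. An integer of $S_j$ in a level-$j$ block is within $d_j$ of an active cell of that block, or within $d_j$ of an end of the block. Since $1\le d_j\le\gamma g_j$, the number of such integers is at most
$$N_{j-1}(g_j+3d_j)+4d_j\le(\beta+7\gamma)P_j.$$

Let $E=\bigcup_j\{y\in S_j:|y-\Theta|>R_j\}$. Consider a set $\Gamma$ of consecutive integers that contains $y_0$ and meets $E$. Let $j$ be the largest index whose term in this union meets $\Gamma$. Nesting gives $\Gamma\cap E\subseteq S_j$. Moreover $|\Gamma|>R_j=P_j/\gamma$, because $|y_0-\Theta|\le1$. As $\Gamma$ meets at most $|\Gamma|/P_j+2$ blocks,
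$$|\Gamma\cap E|\le(\beta+7\gamma)(|\Gamma|+2P_j)\le(\beta+9\gamma)|\Gamma|.$$
Slicing the mass function of $X$ at its levels writes its law as a mixture of uniform laws on integer intervals containing $y_0$. Hence $\mathbb P(X\in E)\le\beta+9\gamma$. A miss requires $X\in E$ or $\Theta\notin I_\gamma$, so it has probability at most $\beta+10\gamma=\alpha$.

**Width.** We have $P_j\le N_j(d_j/\gamma+P_{j-1})$ and $2N_j\le e^{\kappa j}$. Induction gives $P_j\le(d_j/\gamma)\prod_{i\le j}2N_i$, and therefore
$$R_j\le\gamma^{-2}e^{\kappa j^2}d_j.$$
In particular $R_1\le C\sqrt{v\Lambda_k}$.

Take a cohort in $\mathcal P_v$ and its correct message. That message is active in the cell containing $\Theta$ at every level, so $|Z|\le d_j$ implies $X\in S_j$. Hoeffding's inequality gives $\mathbb P(|Z|>d_j)\le2e^{-2d_j^2/v}$. For $1\le j<k$, using $\Lambda_{k+1-j}\ge\log\Lambda_{k-j}$,
$$R_{j+1}\mathbb P(X\notin S_j)\le2\gamma^{-2}e^{\kappa(j+1)^2-6\kappa j^2}d_{j+1}\Lambda_{k-j}^{-2}\le C(j+1)e^{-2\kappa j^2}\sqrt v.$$
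These terms sum to $O(\sqrt v)$, uniformly in $k$.

If $\Lambda_1=v$, then $|Z|\le v\le d_k$ and the audit interval is never used. Otherwise it is used with probability at most $2\Lambda_0^{-2}$. By (3) and Cauchy–Schwarz, it contributes $O(\sqrt H/\Lambda_0)=O(\sqrt v)$. ∎

## B PURE-COHORT LOWER BOUNDS

### B.1 Faces and narrow intervals

Put $p=\lfloor L/2\rfloor/L\in[1/3,1/2]$, and identify pure cohorts with points $x\in\{0,1\}^M$. A *face* is a word $F\in\{0,1,*\}^M$. Its dimension is its number of stars, and a *subface* replaces some stars by bits.

A face defines two priors. In both, each unstarred task is pure with the indicated bit.

- Under $\mu_F$, starred tasks are pure with independent Bernoulli($p$) bits.
- Under the *mixed prior*, each starred task has $pL$ positive labels, placed uniformly and independently.

All cohorts in the mixed prior have the same task means. They therefore share one total $\Theta_F$ and one correct message.

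Write $f(F)=\mathbb E_{\mu_F}f$, and write $\mu$ for the Bernoulli($p$) product law on the whole cube. For $J\subseteq[M]$, let $U_J$ be the event that no task in $J$ has two labels revealed. Transcripts include the procedure's random seeds.

**Lemma 6.** *Let the stars of $F$ lie in $J$.*

*(i) Every transcript event contained in $U_J$ has the same probability under the two priors.*

*(ii) If $\dim F=n\ge1$, every honest procedure satisfies, for $\gamma>0$,*
$$\mathbb P_{\mu_F}(U_J,\ W\le\gamma\sqrt n/3)\le\alpha+\gamma.$$

*Proof.* Given the seeds, the policy is a decision tree. A leaf in $U_J$ specifies at most one label in each starred task. Under either prior these labels are independent Bernoulli($p$), which proves (i).

For (ii), draw $x\sim\mu_F$ and run the procedure on $x$. Form $F'$ by independently keeping each star with probability $1/2$, and otherwise replacing it by $x_i$. Given $F'$, the law of $x$ is $\mu_{F'}$. Part (i) and honesty give
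$$\mathbb P(U_J,\ \Theta_{F'}\notin I)\le\alpha.$$
Given $x$ and the seeds, $I$ is fixed. The difference $\Theta_{F'}-\sum_ix_i$ is a uniform subset sum of $n$ numbers $p-x_i$, each of magnitude at least $1/3$. By Erdős (1945), such a sum lies in a given half-open interval of length $1/3$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. At most $3W$ such intervals cover $I$. Hence
$$\mathbb P(\Theta_{F'}\in I,\ W\le\gamma\sqrt n/3)\le\gamma.$$
Adding the two bounds proves (ii). ∎

A *random $n$-face* has a uniform star set $J$ of size $n$, and independent Bernoulli($p$) bits elsewhere. If we then draw $x\sim\mu_F$, it has law $\mu$ and is independent of $J$. A run that omits $z$ tasks repeats at most $t+z$ tasks. Consequently
$$\mathbb E_F\,\mathbb P_{\mu_F}(U_J^c,\ z\le z_0)\le(t+z_0)n/M.\tag{5}$$

### B.2 Lower bounds in Theorem 1

**Task coverage.** For $Q<1/\alpha$, choose $\gamma>0$ with $Q(\alpha+2\gamma)<1-\gamma$. Only finitely many $Q$ qualify, so $\gamma$ can depend on $\alpha$ alone. Set $n=\lfloor\gamma H\rfloor$ and $r=\gamma\sqrt n/3$. If $n=0$, the bound follows from $W\ge1$. Otherwise Lemma 6 and (5) give, for every message,
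$$\mathbb P_\mu(W\le r)\le\alpha+2\gamma.\tag{6}$$
Summing over messages shows that, on some pure cohort, every message has $\mathbb P(W\le r)<1-\gamma$. Thus $w_Q(0)\ge\gamma r$.

**Omission.** Use $n=\lfloor\gamma H'\rfloor$, again assuming $n\ge1$, and the same formula for $r$. As before,
$$\mathbb P_\mu(W\le r,\ z\le\sqrt M)\le\alpha+2\gamma.$$
Given a transcript, the omitted bits are independent Bernoulli($p$). Their sum has atoms at most $C_0/\sqrt z$, for an absolute constant $C_0$. Since $I$ contains at most $W$ integers and $H'\le\sqrt M$,
$$\mathbb P_\mu(W\le r,\ z>\sqrt M,\ \Theta\in I)\le C_0rM^{-1/4}\le C_0\gamma.$$
For $Q<1/\alpha-1$, choose $\gamma$ so that $Q(\alpha+2\gamma+C_0\gamma)<1-\alpha-\gamma$. On some pure cohort, every message then has $\mathbb P(W\le r,\Theta\in I)<1-\alpha-\gamma$. Honesty forces $\mathbb P(W>r)\ge\gamma$, so $w_Q^{\rm om}(0)\ge\gamma r$. ∎

**Pointwise improvement without hints.** Inequality (6) holds for any honest task-covering procedure and any small $\gamma$. By Markov's inequality, the pure cohorts with $\mathbb EW=o(\sqrt H)$ have $\mu$-measure at most $\alpha+o(1)$. The residue rule with a fixed message has $W=O(1)$ on a set of measure tending to $1/\lceil1/\alpha\rceil$. At 95% confidence, the task-covering law can therefore be beaten on asymptotically 5% of pure cohorts under $\mu$, and no more.

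## C THE STAIRCASE LOWER BOUND

### C.1 Fixing coordinates while preserving several events

**Lemma 7.** *Let $0<\gamma,B\le1$ and $v\ge1$. On $\{0,1\}^M$, let $h\ge0$ and let $f_1,f_2,\dots$ be finitely many $[0,1]$-valued functions, with weights $\lambda_a\ge144/(\gamma v)^2$. Define*
$$\Phi(F)=h(F)+\dim(F)\sum_a\lambda_a\log\frac1{f_a(F)}.$$
*If $\Phi(F)\le B$ and $v\le n'\le\dim F$ are integers, then some subface $F'$ of dimension $n'$ has $\Phi(F')\le(1+\gamma)B$.*

*Proof.* Consider a face $F$ of dimension $n>v$ with $\Phi(F)\le2$. Put $\Psi(F)=\sum_a\lambda_a\log(1/f_a(F))$, so that $\Psi(F)\le2/n$.

Let $\nu_a$ have density $f_a/f_a(F)$ with respect to $\mu_F$, and put $q_{ai}=\nu_a(x_i=1)$. Relative entropy to a product law is at least the sum of the marginal relative entropies. Since $f_a\le1$,
$$\sum_{i\text{ starred}}\mathrm{kl}(q_{ai},p)\le\mathrm{KL}(\nu_a\|\mu_F)\le\log\frac1{f_a(F)}.$$
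Some starred coordinate $i$ therefore satisfies
$$\sum_a\lambda_a\mathrm{kl}(q_{ai},p)\le\Psi(F)/n\le2/n^2.\tag{7}$$
By Pinsker's inequality, $|q_{ai}-p|\le\delta:=\gamma v/(12n)\le1/12$ for all $a$.

The two directions of binary relative entropy are
$$\mathrm{kl}(p,q)=\int_p^q\frac{y-p}{y(1-y)}\,dy,\qquad \mathrm{kl}(q,p)=\int_p^q\frac{q-y}{y(1-y)}\,dy.$$
Each is $(q-p)^2/2$ times a weighted average of $1/[y(1-y)]$ between $p$ and $q$. On $[1/4,7/12]$, the function $y(1-y)$ is at least $3/16$ and is $1/2$-Lipschitz. Hence
$$\mathrm{kl}(p,q_{ai})\le(1+3\delta)\,\mathrm{kl}(q_{ai},p).\tag{8}$$

Replace star $i$ by a Bernoulli($p$) bit to obtain $\widetilde F$. The ratio $f_a(\widetilde F)/f_a(F)$ equals $q_{ai}/p$ or $(1-q_{ai})/(1-p)$, according to the bit. By (7) and (8),
$$\mathbb E\Psi(\widetilde F)=\Psi(F)+\sum_a\lambda_a\mathrm{kl}(p,q_{ai})\le\Psi(F)\Big(1+\frac{1+3\delta}n\Big).$$
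Thus $(n-1)\mathbb E\Psi(\widetilde F)\le(n+3\delta)\Psi(F)$. Also $\mathbb Eh(\widetilde F)=h(F)$. For one of the two bits, therefore,
$$\Phi(\widetilde F)\le\Big(1+\frac{\gamma v}{4n^2}\Big)\Phi(F).$$
The product of these factors over $n>v$ is at most $e^{\gamma/4}\le1+\gamma$. The condition $\Phi\le2$ persists, so we can repeat the step down to dimension $n'$. ∎

### C.2 Eliminating messages in rounds

**Proposition 8.** *Let $\alpha<\beta<1$ and define $N_j$ from $\beta$ as in Section 5. If $k\ge0$, $Q<N_{k+1}$ and $1\le v\le H$, then*
$$w_Q(v)\ge e^{-C_{\alpha,\beta}(k+1)^2}\sqrt{v\Lambda_k}.$$

*Proof.* Fix a task-covering scheme. Choose $\gamma>0$ with $(\alpha+4\gamma)(1+\gamma)\le\beta(1-\gamma)$, and set
$$G=\frac{Q+1}\gamma,\qquad \varepsilon=\frac{\gamma^3}{144\,G^{k+1}}.$$
We find a cohort in $\mathcal P_v$ whose correct message has
$$\mathbb EW\ge\frac{\gamma^2\varepsilon}5\sqrt{v\Lambda_k}.\tag{9}$$
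This suffices, because (2) gives $\log G=O(k+1)$.

For a set $J$, let $u(x)=\sum_m\mathbb P_{m,x}(U_J^c)$, where the subscripts denote the message and the pure cohort. By (5), for each $n\le\varepsilon H$ there is an $n$-face $F$, with star set $J$, such that
$$u(F)\le Q\varepsilon\le\gamma G^{-k}.\tag{10}$$

**The case $\varepsilon\Lambda_k<1$.** Set $n=\lfloor\varepsilon v\rfloor$. If $n=0$, then (9) follows from $W\ge1$. Otherwise take a face from (10). By Lemma 6, under its mixed prior every message has
$$\mathbb P(W>\gamma\sqrt n/3)\ge1-\alpha-2\gamma\ge\gamma.$$
Since $n\ge\varepsilon v/2\ge\varepsilon^2v\Lambda_k/2$, this gives (9).

**Scales.** Now assume $\varepsilon\Lambda_k\ge1$. For $0\le j\le k$, set
$$n_j=\lfloor\varepsilon v\Lambda_j\rfloor,\qquad r_j=\gamma\sqrt{n_j}/3,$$
and put $n_{k+1}=v$. Then $n_0\ge\dots\ge n_{k+1}$. Take $F_0$ of dimension $n_0$ from (10), and keep its star set $J$ fixed from now on. Define
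$$f_{m,j}(x)=\mathbb P_{m,x}(U_J,\ W>r_j).$$

We construct nested faces $F_j$ of dimension $n_j$ and sets $\mathcal A_j$ of surviving messages, starting with $\mathcal A_0=[Q]$. For an eliminated message, $\rho(m)$ is the round in which it was eliminated. Put
$$T_j(F)=\dim(F)\sum_{m\notin\mathcal A_j}\frac1{n_{\rho(m)+1}}\log\frac1{f_{m,\rho(m)}(F)}.$$
We maintain
$$u(F_j)\le\gamma G^{j-k},\qquad T_j(F_j)\le G^j.\tag{11}$$
Both hold at $j=0$.

**Round $j$, for $0\le j\le k$.** Lemma 6(ii) and (11) give $1-f_{m,j}(F_j)\le\alpha+2\gamma$ for every $m$. Consider
$$\Phi(F)=\frac1{|\mathcal A_j|}\sum_{m\in\mathcal A_j}\big(1-f_{m,j}(F)\big)+G^{k-j}u(F)+\gamma G^{-j}T_j(F),$$
where an empty average is zero. Then $\Phi(F_j)\le\alpha+4\gamma$.

This potential has the form required by Lemma 7. Logarithmic terms occur only when $j\ge1$, in which case $n_1\le\varepsilon v\Lambda_1\le\varepsilon v^2$. Their weights are therefore at least
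$$\frac{\gamma G^{-k}}{\varepsilon v^2}\ge\frac{144}{(\gamma v)^2}.$$
The lemma supplies a subface $F_{j+1}$ of dimension $n_{j+1}$ with
$$\Phi(F_{j+1})\le\beta(1-\gamma)<1.\tag{12}$$

Eliminate each $m\in\mathcal A_j$ with $f_{m,j}(F_{j+1})\ge\gamma$. Each survivor contributes more than $1-\gamma$ to the first sum in $\Phi$, so
$$|\mathcal A_{j+1}|\le\beta|\mathcal A_j|.\tag{13}$$
The other two terms of (12) give $u(F_{j+1})\le G^{j-k}\le\gamma G^{j+1-k}$ and
$$T_{j+1}(F_{j+1})\le G^j/\gamma+Q\log(1/\gamma)\le G^{j+1}.$$
Thus (11) is preserved.

**The final face.** If $\mathcal A_{k+1}$ were nonempty, (13) and integrality would give $|\mathcal A_{k+1-i}|\ge N_i$ for every $i\le k+1$. This contradicts $Q<N_{k+1}$, so every message has been eliminated.

Let $F=F_{k+1}$, which has $v$ stars. Let $m$ be the correct message for its mixed prior, and put $j=\rho(m)$. By Lemma 6(i), under that prior,
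$$\mathbb EW\ge r_jf_{m,j}(F).$$
If $j=k$, this is at least $\gamma r_k$, which gives (9). If $j<k$, then (11) yields
$$\log\frac1{f_{m,j}(F)}\le\frac{G^{k+1}n_{j+1}}v\le G^{k+1}\varepsilon\Lambda_{j+1}\le\frac14\log\Lambda_j.$$
Here $\Lambda_{j+1}\le\log\Lambda_j$ because $\Lambda_j\ge1/\varepsilon>e$. Consequently
$$\mathbb EW\ge\frac\gamma3\sqrt{\varepsilon v/2}\ \Lambda_j^{1/4}\ge\frac\gamma3\sqrt{\varepsilon v\Lambda_k/2},$$
using $\sqrt{\Lambda_j}\ge\log\Lambda_j\ge\Lambda_k$. Some cohort in the mixed prior attains at least this average, which proves (9). ∎

### C.3 Proof of Theorem 2

Fix $k$. For $\beta$ sufficiently close to $\alpha$ from below, $N_j=b_j$ for all $j\le k$. For $\beta$ sufficiently close from above, $N_j=a_j$ for all $j\le k+1$. Apply Propositions 5 and 8, respectively. ∎

## D HINT-LENGTH PROOFS

### D.1 Proof of Corollary 3

Put $y=\min\{v,H/v\}$. Since $\ell(y)\le\Lambda_1\le y$, we have $\Lambda_{s+1}=1$ and $\log^*\Lambda_k\ge s-k$.

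For the upper bound, apply Proposition 5 with $\beta=\alpha^{1+\eta/2}$ and $k=s+1$. By (2), $N_k\le\alpha^{-(1+\eta)s}$ for large $s$.

For the lower bound, take $\beta=\alpha^{(1-\eta)/(1-\eta/2)}$ and $k=\lceil(1-\eta/2)s\rceil$. Then $Q\le\beta^{-k}<N_{k+1}$. Now $\Lambda_k$ is at least an exponential tower of height $\eta s/2-O(1)$, whereas the prefactor in Proposition 8 is $e^{-O(s^2)}$. Hence $w_Q(v)/\sqrt v\to\infty$. ∎

### D.2 Proof of Theorem 4

**Upper bound.** For each power of two $v\le H$, include the scheme of Proposition 5 with $\beta=\alpha/2$ and $k=1+\log^*H$, so that $\Lambda_k=1$. Include one more message for $I_\alpha$. This uses $(\log H)\,e^{O_\alpha(\log^*H)}$ messages.

A cohort with $v(\mathcal C)\le H/2$ selects the least power of two that is at least $\max\{1,v(\mathcal C)\}$. Every other cohort selects $I_\alpha$, and (3) applies.

**Lower bound.** We may assume $Q\le\log H$. Put $\gamma=(1-\alpha)/5$. For $1\le n\le\sqrt H$, let
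$$\mathcal S_n=\big(\gamma\sqrt n/3,\ A\sqrt{2n}/\gamma\big].$$
Fix an $n$-face $F$ with star set $J$, and let $m$ be the correct message for its mixed prior. Markov's inequality and Lemma 6(i) give
$$\mathbb P_{m,\mu_F}(U_J,\ W>A\sqrt{2n}/\gamma)\le\gamma.$$
Together with Lemma 6(ii), this yields $\mathbb P_{m,\mu_F}(W\in\mathcal S_n)\ge3\gamma-u(F)$, with $u$ as in Appendix C.2. Bound the left side by its sum over all messages and average over a random $n$-face. By (5), for large $H$,
$$\sum_m\mathbb P_{m,\mu}(W\in\mathcal S_n)\ge3\gamma-Qn/H\ge2\gamma.$$
The law $\mu$ does not depend on $n$. Along a geometric sequence of $n$ with ratio exceeding $18A^2/\gamma^4$, the sets $\mathcal S_n$ are disjoint. There are $\Omega_{\alpha,A}(\log H)$ such values $n\le\sqrt H$, and their left sides sum to at most $Q$. ∎
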